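# Synthetic Genetic Search and a Threshold for Punctuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vose and Liepins suggested that sparseness in the Walsh basis might allow a genetic algorithm to run without a population. We determine, up to a constant factor, how much epistasis such an algorithm can tolerate. We assume uniform crossover with swap probability $r$, mutation rate $\mu$, and initially independent bits. Let $\beta$ be the largest order-weighted sum of nonlinear Walsh coefficients of log fitness at one bit. If $\beta\le (r+\mu)/1000$, a randomized algorithm follows the infinite population model in polynomial time, however strong the additive part of selection. Its output is an exact trajectory for fitnesses perturbed in each generation by a factor of at most $e^{\varepsilon}$. If $\beta$ may be a large constant multiple of $r+\mu$, no such algorithm exists unless $\mathrm{NP}=\mathrm{RP}$. The same ratio governs punctuation. In the first regime, bit frequencies obey a speed limit. In the second, arbitrarily weak selection per bit can produce a long stasis followed by the replacement of most bits in two generations.

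## 1. Introduction

A simple genetic algorithm (GA) repeats two operations on a population of binary strings of length $\ell$:

1. selection of parents in proportion to fitness.
2. recombination of parents by crossover and mutation.

Vose and Liepins [19] described the infinite population limit by an operator on vectors with $2^\ell$ components, and used it to discuss punctuated equilibria. They closed by proposing a *synthetic* GA, which would dispense with the population and approximate this operator by sparse methods.

The Walsh transform reduces the cost of an exact generation to order $3^\ell$ [20]. Crossover without selection can be simulated with small populations [17], but simulating general quadratic dynamical systems is PSPACE-complete [2]. Estimation of distribution algorithms [13] keep a compact probabilistic model, but they replace crossover by a different operation.

Population genetics suggests where a synthetic GA should be possible. Kimura [10] found that weak epistasis leaves loci nearly independent. Nagylaki, Hofbauer, and Brunovský [14] proved convergence results in this regime for a fixed number of loci. Courau, Lambert, and Schertzer [6] treat many loci in a diffusion model whose recombination rate grows with their number. Neher and Shraiman [16] expand the logarithm of the population perturbatively, and they found by simulation and heuristic analysis that this description fails when epistasis outweighs recombination [15]. Caputo and Sinclair [5] analyze a reversible relative of crossover, without selection, under a smallness condition similar to ours.

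We construct a synthetic GA for uniform crossover when the epistasis at each bit is at most a fixed fraction of $r+\mu$. Any pattern of interacting bits is allowed, and additive effects are unrestricted. Even the epistatic part may produce fitness ratios exponential in $\ell$. The object kept sparse is the Walsh expansion of the *logarithm* of the gene pool. Two borrowed ideas enter the construction. Weighted algebra norms were used by Israel [9] to control transformations of Gibbs distributions. Random sampling of Walsh terms appears in Bruck and Smolensky [4], and repeated random sparsification in Lim and Weare [12].

Sections 2 and 3 define the model and the computational task. Section 4 shows that recombination contracts a suitable norm. Section 5 gives the algorithm and shows that, unless $\mathrm{NP}=\mathrm{RP}$, its hypothesis is optimal up to a constant factor. Section 6 treats punctuated equilibria. Only elementary probability and power series are assumed.

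## 2. Preliminary considerations

Let $\Omega=\{-1,1\}^\ell$. The Walsh functions are the monomials $x_S=\prod_{i\in S}x_i$. Write the fitness as $f=e^H$, where $H=\sum_S\hat H(S)\,x_S$. As in Ref. [19], $\sim$ denotes equality up to a positive scalar.

Given a distribution $s$ on $\Omega$, draw parents $x$ and $y$ independently from $s$. Independently at each position $j$, take $y_j$ with probability $r$ and $x_j$ otherwise, and then flip the result with probability $\mu$. This is parameterized uniform crossover [18] followed by mutation. Let $\mathcal M(s)$ be the distribution of the offspring $z$. We assume

$$0\le r,\mu\le\tfrac12,\qquad \delta=r+\mu>0$$

and put $\rho=1-2\mu$. The probability that no position is swapped or mutated is at least $e^{-2\delta\ell}$, so

$$\mathcal M(s)(x)\ge e^{-2\delta\ell}s(x)\tag{1}$$

The initial population is $p^0\sim\exp(\sum_j g_jx_j)$, where the $g_j$ are arbitrary real numbers. The gene pools are the distributions

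$$s^0\sim f\,p^0,\qquad s^{t+1}\sim f\,\mathcal M(s^t)$$

We work with polynomials in variables taking the values $\pm1$, so squares of variables are replaced by 1. Each variable has a *weight*, which is 2 unless otherwise stated. The weight of a monomial is the product of the weights of its variables. The norm of a term is the absolute value of its coefficient times the weight of its monomial.

For a sum of terms $W$, let $\|W\|$ be the sum of their norms. The *load* $L_\xi(W)$ on a variable $\xi$ is the sum of the norms of the terms containing $\xi$, divided by the weight of $\xi$. These definitions also apply to countable sums in which like terms have not been collected. Collecting terms cannot increase either quantity. When a product is multiplied out, even without collecting terms,

$$\|UW\|\le\|U\|\,\|W\|,\qquad L_\xi(UW)\le L_\xi(U)\|W\|+\|U\|L_\xi(W)\tag{2}$$

A positive distribution has a unique representation $s\sim\exp(\sum_jh_jx_j+V)$ in which all terms of $V$ have degree at least two. We call the $h_j$ its *fields* and $L(s)=\max_iL_{x_i}(V)$ its load. The corresponding quantity for $f$ is the *epistasis*

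$$\beta=\max_i\sum_{S\ni i,\ |S|\ge2}2^{|S|-1}|\hat H(S)|$$

Selection adds $H$ to the logarithm of a distribution, and so increases its load by at most $\beta$.

The following lemma is a standard consequence of Dobrushin's method [7]. The *frequency* of a bit is the probability that it equals 1.

**Lemma 1.** *Suppose $L(s)\le1$.*

1. *A string can be sampled from $s$, within total variation distance $\varepsilon$, by $O(\ell\log(2\ell/\varepsilon))$ single-bit updates.*
2. *If $s'\sim e^Gs$ and $\sum_{S\ni i}|\hat G(S)|\le c$ for all $i$, then the frequencies of each bit under $s$ and $s'$ differ by at most $c$.*

**Proof.** Given the other bits, $x_i=1$ with probability $(1+\tanh\psi)/2$, where $\psi$ is the coefficient of $x_i$ in $\log s$. Flipping $x_j$ changes this probability by at most $C_{ij}=\sum_{S\ni i,j}|\hat V(S)|$. These numbers are symmetric in $i$ and $j$. Also $\sum_{j\ne i}C_{ij}\le1/2$, because $|S|-1\le2^{|S|-2}$.

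An update resamples a uniformly chosen bit from its conditional distribution. Couple two such chains by choosing the same bit and making the outcomes agree as often as possible. Their expected Hamming distance contracts by the factor $1-1/(2\ell)$ per update, which proves the first claim.

Couple the chains for $s$ and $s'$ in the same way. In a stationary distribution of the pair, the probabilities $d_i$ of disagreement at $i$ satisfy $d_i\le c/2+\sum_{j\ne i}C_{ij}d_j$. Hence $\max_i d_i\le c$. ∎

## 3. Formalization

**Definition 1.** An *$\varepsilon$-trajectory* is a sequence of distributions $q^0,\dots,q^T$ such that $q^0=s^0$ and $q^{t+1}\sim f_t\,\mathcal M(q^t)$, where $e^{-\varepsilon}f\le f_t\le e^\varepsilon f$ at every string.

**Definition 2.** An *instance* lists $r$, $\mu$, the $g_j$, and the nonzero Walsh coefficients of $H$, all rational. A *synthetic GA* for a class of instances is a randomized algorithm with input an instance, $T\ge1$, and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, it produces descriptions of the members of an $\varepsilon$-trajectory, from which each can be sampled within total variation distance $\varepsilon$. Both the construction and the sampling must take time polynomial in $T$, $1/\varepsilon$, and the length of the instance.

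The tolerance $\varepsilon$ applies to the fitness of a whole string. It also controls the distance from the unperturbed trajectory.

**Lemma 2.** *Every $\varepsilon$-trajectory satisfies $|\log(q^t(x)/s^t(x))|\le2^{t+1}\varepsilon$ for all $x$ and $t$.*

**Proof.** Let $d_t$ be the maximum minus the minimum of $\log(q^t/s^t)$. Since $\mathcal M$ is homogeneous quadratic with nonnegative coefficients, $d_{t+1}\le2d_t+2\varepsilon$. Moreover $d_0=0$, and zero lies between the minimum and the maximum. ∎

For $O(\log\ell)$ generations, an inverse polynomial $\varepsilon$ therefore gives small relative error at every string. Theorem 4 shows that comparable accuracy cannot in general be expected over polynomially many generations.

An ordinary GA with a population of polynomial size does not perform this task. Take $H=\sum_j x_j$ and $p^0$ uniform. Nearly all of $s^0$ lies on strings with $\sum_j x_j\ge\ell/2$, while a random population of size $P$ contains such a string with probability at most $Pe^{-\ell/8}$.

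## 4. Basic properties

We first consider a single position. Let $x,y\in\{-1,1\}$ be independent with mean $m=\tanh h$, and let $z$ be their offspring. Then $z$ has mean $\tanh h'=\rho\tanh h$. Let $Q_z$ be the conditional distribution of $(x,y)$ given $z$, and let $\mathcal E$ denote expectation. Define power series $A$ and $B$, without constant terms, by

$$\log\mathcal E\,[\,e^{ux+vy+wxy}\mid z\,]=A(u,v,w)+z\,B(u,v,w)\tag{3}$$

For a power series $G$, let $G^*$ be obtained by replacing its coefficients by their absolute values, and let $[G]=G^*(0.007,0.007,0.007)$. Subscripts $u,v,w$ denote partial derivatives. Put $R=2+0.8\,\delta$, so that $R\le2.8$.

**Lemma 3.** *For every real $h$,*

$$[A_u]+R[B_u]\le2,\qquad[A_v]+R[B_v]\le2,\qquad[A_w]+R[B_w]\le4$$

*If $\alpha_1,\alpha_2,\alpha_3\ge0$ and $\max(\alpha_1,\alpha_2)+2\alpha_3\le a\le0.007$, then*

$$B^*(\alpha_1,\alpha_2,\alpha_3)\le(1+0.18\,\delta)\,a$$

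**Proof.** Write $G\ll G'$ if each coefficient of $G^*$ is at most the corresponding coefficient of $G'$. Put $U=ux+vy+wxy$ and $Y=e^{u+v+w}$. For a distribution $P$ of $(x,y)$, let $d_P=\mathcal E_P\,e^U$. Both $e^U-1$ and $d_P-1$ are $\ll Y-1$, and hence

$$\frac1{d_P}\ll\frac1{2-Y},\qquad\log d_P\ll-\log(2-Y),\qquad\frac{e^U}{d_P}-1\ll\Gamma:=\frac{2(Y-1)}{2-Y}\tag{4}$$

Substituting $Y=e^{0.021}$ gives $[\Gamma]\le0.044$ and $[Y/(2-Y)^2]\le1.066$.

Since $z$ takes two values, $\mathcal E[x\mid z]$ and $\mathcal E[y\mid z]$ are affine in $z$. Dividing covariances by the variance of $z$ shows that their slopes are $(1-r)\lambda$ and $r\lambda$, where

$$\lambda=\frac{\rho(1-m^2)}{1-\rho^2m^2}\in[0,\rho]$$

Let $\omega_z=Q_z(x\ne z)$ and $\omega=\omega_1+\omega_{-1}$. The first slope also equals $1-\omega$, so

$$\delta\le\omega=1-(1-r)\lambda\le\min(1,\ 1-\lambda+\delta)\tag{5}$$

The derivative of the left side of (3) with respect to $u$ is

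$$z-2z\,\mathcal E_{Q_z}\!\left[\mathbf 1_{x\ne z}\,e^U/d_{Q_z}\right]$$

Its constant term is $z(1-2\omega_z)$, and the remainder is $\ll2\omega_z\Gamma$. Taking the half-sum and half-difference over $z=\pm1$ gives $A_u\ll\omega+\omega\Gamma$ and $B_u\ll1-\omega+\omega\Gamma$. Therefore

$$[A_u]+R[B_u]\le(2+0.8\,\delta)(1-\omega)+1.2\,\omega\le2$$

The same argument applies to $v$, with $\omega$ replaced by $1-r\lambda\ge\omega$.

The constant terms of $A_w$ and $B_w$ have absolute values summing to $\max_z|\mathcal E[xy\mid z]|\le1$, and their remainders are $\ll\Gamma$. This gives the third inequality, and also $[B_w]\le2$.

For the last assertion we need a better estimate of $B_v$ at $w=0$. Let $P_z$ be the distribution under which $x=z$ and $y$ has mean $m$. Changing first $x$ and then the distribution of $y$ shows

$$\Delta_z:=\sum_{x,y}|Q_z(x,y)-P_z(x,y)|\le2\omega_z+|\mathcal E[y\mid z]-m|$$

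Since $m$ lies between the two values of $\mathcal E[y\mid z]$, we have $\Delta_1+\Delta_{-1}\le2\omega+2r\lambda\le4\omega$. Put $n_P=\mathcal E_P[ye^U]$. With $Q=Q_z$ and $P=P_z$,

$$\frac{n_Q}{d_Q}-\frac{n_P}{d_P}=\frac{n_Q-n_P}{d_Q}-\frac{n_P(d_Q-d_P)}{d_Qd_P}\ll\frac{\Delta_zY}{2-Y}+\frac{\Delta_zY(Y-1)}{(2-Y)^2}=\frac{\Delta_zY}{(2-Y)^2}$$

Here $n_Q/d_Q=A_v+zB_v$, while $n_P/d_P$ does not depend on $z$ when $w=0$. Hence $B_v|_{w=0}\ll2\omega Y/(2-Y)^2$. The constant term of $B_v$ is $r\lambda$, so $[B_v|_{w=0}]\le r\lambda+0.132\,\omega$. By (5),

$$[B_u]+[B_v|_{w=0}]\le\lambda+0.176\,\omega\le1+0.18\,\delta$$

Every monomial of $B$ contains $u$, or contains $w$, or contains $v$ but not $w$. It follows that

$$\begin{aligned}B^*(\alpha_1,\alpha_2,\alpha_3)&\le\alpha_1[B_u]+\alpha_2[B_v|_{w=0}]+\alpha_3[B_w]\\&\le(1+0.18\,\delta)(a-2\alpha_3)+2\alpha_3\le(1+0.18\,\delta)\,a\end{aligned}$$

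∎

We now compute $\mathcal M(s)$ one position at a time. Let $s\sim\exp(\sum_jh_jx_j+V)$. As a reference distribution, take independent triples $(x_j,y_j,z_j)$ of the kind just described, with $h=h_j$. Then

$$\mathcal M(s)(z)\sim\exp\Big(\sum_jh_j'z_j\Big)\,\mathcal E[\,e^{W_0}\mid z\,],\qquad W_0=V(x)+V(y)$$

Given $z$, the pairs $(x_j,y_j)$ are independent. At step $j$, write

$$W_{j-1}=W^\circ+ux_j+vy_j+wx_jy_j$$

where the polynomials $W^\circ,u,v,w$ do not involve $x_j$ or $y_j$. Using the series belonging to $h_j$, put

$$W_j=W^\circ+A(u,v,w)+z_jB(u,v,w)\tag{6}$$

By (3), $e^{W_j}$ is the result of averaging $e^{W_{j-1}}$ over $(x_j,y_j)$. After $\ell$ steps, therefore, $\mathcal M(s)\sim\exp(\sum_jh'_jz_j+W_\ell)$. We call this procedure a *sweep*. During a sweep the variables $z_j$ have weight $R$, and the parental variables keep weight 2.

**Lemma 4.** *Suppose the loads of $W_{j-1}$ on $x_j$ and $y_j$ are at most $a\le0.007$. Then the series in (6) converge absolutely, and*

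$$L_{z_j}(W_j)\le(1+0.18\,\delta)\,a,\qquad L_\xi(W_j)\le L_\xi(W_{j-1})\quad\text{for }\xi\ne z_j$$

*This holds even when the series are multiplied out without collecting terms.*

**Proof.** The hypothesis says that $\|u\|+2\|w\|\le a$ and $\|v\|+2\|w\|\le a$. Convergence follows from (4). Since $z_j$ does not occur in $W_{j-1}$, its new load is at most $B^*(\|u\|,\|v\|,\|w\|)$, and Lemma 3 gives the first inequality.

The variables $x_j$ and $y_j$ disappear. For any other $\xi\neq z_j$, repeated use of (2) bounds the load of the new terms by

$$([A_u]+R[B_u])L_\xi(u)+([A_v]+R[B_v])L_\xi(v)+([A_w]+R[B_w])L_\xi(w)$$

By Lemma 3 this is at most $2L_\xi(u)+2L_\xi(v)+4L_\xi(w)$, which is the load of the terms removed. ∎

**Theorem 1.** *If $L(s)\le a\le0.007$, then $L(\mathcal M(s))\le(1-0.15\,\delta)\,a$, whatever the fields of $s$. Consequently, if $\beta\le\delta/1000$, every $s^t$ and $\mathcal M(s^t)$ has load at most $7\beta/\delta$.*

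**Proof.** By Lemma 4, parental loads remain at most $a$ throughout the sweep, and every load of $W_\ell$ is at most $(1+0.18\,\delta)a$. Discard the constant term of $W_\ell$ and transfer its linear terms to the fields.

Each remaining term containing $z_i$ contains another variable. Restoring the weights from $R$ to 2 therefore divides each load by at least $R/2$. Since $\delta\le1$,

$$\frac{1+0.18\,\delta}{1+0.4\,\delta}\le1-0.15\,\delta$$

This proves the first claim. For the second, take $a=7\beta/\delta$. Then $L(s^0)=\beta\le a$ and $(1-0.15\,\delta)a+\beta\le a$, so induction applies. ∎

## 5. Synthetic genetic search

An exact sweep may create exponentially many terms. Because Lemma 4 does not rely on cancellation among them, they can be replaced by a random sample without losing control of the loads.

**Theorem 2.** *For fixed $r$ and $\mu$, there is a synthetic GA for the instances with $\beta\le(r+\mu)/1000$. The same algorithm serves for all $r$ and $\mu$, and its running time is also polynomial in $1/\delta$. It represents each $\log q^t$, up to a constant, by $H$, by $\ell$ fields, and by*

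$$O\!\left(\frac{\ell^3\,(\ell+\log(T/\varepsilon))}{\varepsilon^2\delta^2}\right)$$

*further Walsh terms.*

**Proof.** Put

$$\eta=\frac{\varepsilon\delta}{10^5\ell},\qquad K=\lceil\log_2(1/\eta)\rceil,\qquad n=\left\lceil2\eta^{-2}\log(4^{\ell+1}\ell T/\varepsilon)\right\rceil$$

Start with $q^0=s^0$. In each generation perform a sweep, with step $j$ modified as follows. The algorithm halts with failure if the load on $x_j$ or $y_j$ exceeds $0.007$.

1. Compute $h'_j$ within $\eta$. Delete the terms of $A$ and $B$ of degree greater than $K$. Round the remaining coefficients toward zero, to rationals, with total error at most $\eta$.

2. Generate a random term $X$. First choose a term $c\,z_j^ku^{k_1}v^{k_2}w^{k_3}$ of the rounded $A+z_jB$ with probability
$$|c|\,R^k\|u\|^{k_1}\|v\|^{k_2}\|w\|^{k_3}$$
With the remaining probability, set $X=0$. Replace each of the $k_1+k_2+k_3$ factors, independently, by one of its terms, chosen with probability proportional to its norm. Let $X$ be the resulting product divided by the probability of all the choices made.

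3. Let $W_j$ be $W^\circ$ plus the average of $n$ independent copies of $X$.

After the sweep, add $\sum_jh'_jz_j$ and $H$ to $W_\ell$. The result, up to a constant, is $\log q^{t+1}$.

By (4), both $A$ and $B$ are $\ll-\log(2-Y)$. This series has value less than $0.05$ at $u=v=w=0.014$. Hence the probabilities in the second operation sum to less than 1. It also follows that the deleted terms contribute at most $2^{-K}\le\eta$ at any point.

By construction $\|X\|\le1$, so $|X|\le1$ pointwise and $L_\xi(X)\le1$. The expectation of $X$ is the rounded $A+z_jB$ evaluated at $u,v,w$. The expectation of $L_\xi(X)$ is the load of its uncollected expansion. Deletion and rounding have not increased that load, so Lemma 4 applies to it.

Hoeffding's inequality [8] states that an average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $\eta$ with probability at most $2e^{-n\eta^2/2}$. Apply it, conditionally on the earlier steps, to the values of $X$ at the at most $4^\ell$ assignments of the variables and to its at most $2\ell$ loads. Except with probability $\varepsilon/(\ell T)$, the modified step then has two properties:

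- It agrees with (6) within $3\eta$ at every point.
- Its loads exceed the bounds of Lemma 4 by at most $\eta$.

With probability at least $1-\varepsilon$, every executed step has these properties. Assume that this is so.

We show by induction that $L(q^t)\le a_0=0.0068$. This holds for $t=0$. During the next sweep, parental loads are at most $a_0+\ell\eta\le0.007$, so the algorithm does not halt. The final loads are at most $(1+0.18\,\delta)(a_0+2\ell\eta)$. As in Theorem 1,

$$L(q^{t+1})\le(1-0.15\,\delta)a_0+2\ell\eta+\beta\le a_0+\delta\,(-0.00102+0.00002+0.001)=a_0$$

Changing $W_j$ uniformly by at most $3\eta$ changes $\log\mathcal E[e^{W_j}\mid z]$ by at most $3\eta$. Including the errors in the $h'_j$, a sweep therefore computes $\log\mathcal M(q^t)$, up to a constant, within $4\ell\eta\le\varepsilon$. Thus the $q^t$ form an $\varepsilon$-trajectory, and Lemma 1 shows how to sample from them.

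Every term of $W_0$ contains a parental variable and is removed during the sweep. Hence $W_\ell$ has at most $\ell n$ terms, and the representation does not grow from one generation to the next.

Finally, the coefficients of $A$ and $B$ through degree $K$ are obtained from $Q_z$ by truncated power series arithmetic. Both $Q_z$ and $h'$ can be computed to polynomially many bits in polynomial time, however large $h$ is. When $\mu>0$, this is because each value of $z$ has probability at least $\mu$. When $\mu=0$, we have $h'=h$, and under $Q_z$ one parent equals $z$ (the first with probability $1-r$) while the other has mean $\tanh h$. The coefficient of a nonzero $X$ is, up to sign, the reciprocal of a product of at most $2\ell K+1$ weights. All numbers therefore have polynomial length. ∎

The hypothesis of Theorem 2 has the right order of magnitude. We use the APX-completeness of maximum cut in graphs of maximum degree three [1]: there is a constant $\gamma>0$ such that finding a cut within $\gamma\ell$ edges of the maximum, in such a graph on $\ell$ vertices, is NP-hard.

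**Theorem 3.** *Let $C=27/\gamma$. Fix $r$, $\mu$, and a rational $\beta_0\ge C(r+\mu)$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no synthetic GA for the instances with $\beta\le\beta_0$, even when $H$ is quadratic and $p^0$ is uniform. If uniform crossover is replaced by one-point crossover at any crossover rate, the same holds whenever $\mu>0$ and $\beta_0\ge C\mu$.*

**Proof.** In both cases $\mathcal M(s)\ge e^{-\kappa\ell}s$ for large $\ell$, where $\kappa=\gamma\beta_0/9$. For uniform crossover this follows from (1). One-point crossover reproduces the first $\ell-1$ bits of the first parent with probability at least $1/(2\ell)$. Mutation then yields that parent exactly with probability at least $\mu(1-\mu)^{\ell-1}$, and the product exceeds $e^{-3\mu\ell}$ for large $\ell$.

Given a graph of maximum degree three, let $H(x)$ be $\beta_0/3$ times the size of the cut defined by $x$. Then $\beta\le\beta_0$. Let $x^*$ maximize $H$, and consider any $\varepsilon$-trajectory with $\varepsilon=1/10$ and $T=\lceil1/\kappa\rceil$. Write $q^{t+1}=f_t\mathcal M(q^t)/Z_t$. Since $q^0(x^*)\ge2^{-\ell}$,

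$$1\ge q^T(x^*)\ge2^{-\ell}\prod_{t<T}\frac{e^{H(x^*)-1-\kappa\ell}}{Z_t}$$

Hence $\log Z_t\ge H(x^*)-1-2\kappa\ell$ for some $t<T$. For this $t$,

$$q^{t+1}\big(H\le H(x^*)-2\kappa\ell-4\big)\le e^{-2}$$

Sample one string from each generation and keep the best. With probability at least $1-e^{-2}-2\varepsilon>1/2$, its cut is within $2\gamma\ell/3+12/\beta_0$ of the maximum. This is at most $\gamma\ell$ for large $\ell$. A synthetic GA would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

The perturbation in Definition 1 is also needed, because an unstable fixed point can magnify an exponentially small quantity whose sign is hard to compute. The following is proved in the appendix.

**Theorem 4.** *Fix $r>0$, $\mu=0$, and any $\beta_0>0$, and let $p^0$ be uniform. Given $H$ with $\beta\le\beta_0$ and $T$ in unary, it is NP-hard to distinguish whether the frequency of the first bit in $s^T$ is at least $3/4$ or at most $1/4$.*

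## 6. Punctuated equilibria

Vose and Liepins attribute stasis to unstable fixed points. We ask how abruptly a stasis can end when selection on each bit is weak. Let $b=\max_i|\hat H(\{i\})|$.

**Theorem 5.** *If $\beta\le(r+\mu)/1000$, then for every $\ell$ and $t$, the frequency of each bit changes by at most $b+\beta+\mu$ from $s^t$ to $s^{t+1}$.*

**Proof.** Crossover preserves bit frequencies, and mutation changes them by at most $\mu$. By Theorem 1, $L(\mathcal M(s^t))\le1$. The second part of Lemma 1, with $G=H$, bounds the change due to selection by $b+\beta$. ∎

In this regime a substantial change takes at least on the order of $1/(b+\beta+\mu)$ generations. When epistasis is a large multiple of $r+\mu$, the limit fails. The mechanism is the overtaking of a common type by an exponentially rare one, studied without crossover by Krug and Karl [11]. It occurs even when fitness has a single peak.

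Let $\varphi(x)$ be the fraction of bits of $x$ equal to 1. For $0<\sigma\le1$, let

$$H=\sigma\ell\varphi^2=\text{constant}+\frac\sigma2\sum_ix_i+\frac\sigma{2\ell}\sum_{i<j}x_ix_j$$

Then $b=\sigma/2$ and $\beta=\sigma(1-1/\ell)$.

**Theorem 6.** *There is an absolute constant $C'$ with the following property. Fix $\sigma\le1$, $r$, and $\mu$ with $\sigma\ge C'(r+\mu)$. Let $H$ be as above, and let each bit have frequency $e^{-200}$ in $p^0$. For all large $\ell$ there is a generation $t_*>99/\sigma$ such that, as $\ell\to\infty$,*

$$\min_{t<t_*}s^t(\varphi\le0.1)\to1,\qquad s^{t_*+1}(\varphi\ge0.8)\to1$$

**Proof.** Draw $X_0$ from $p^0$. Obtain $X_{k+1}$ by recombining $X_k$, as first parent, with an independent mate drawn from $s^k$. By induction, $s^t$ is the distribution of $X_t$ after paths are reweighted by $\exp\sum_{k\le t}H(X_k)$.

Put $\tau=\sigma(t+1)$, and let $T$ be the first $t$ with $\tau\ge400$. We consider $t\le T$, so that $\tau\le401$. Before reweighting, each position is swapped or mutated by time $T$ with probability at most $T\delta\le400/C'$. These events are independent of one another and of $X_0$.

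Call a path *good* if at most $\ell/1000$ positions are affected. If $C'$ is large enough, the other paths have probability at most

$$2^\ell(400/C')^{\ell/1000}\le e^{-500\ell}$$

Weights lie between 1 and $e^{401\ell}$, so these paths have probability at most $e^{-99\ell}$ after reweighting.

On a good path with $\varphi(X_0)=\phi$, every $\varphi(X_k)$ is within $0.001$ of $\phi$. The logarithm of its weight is therefore within $\ell$ of $\tau\phi^2\ell$. The event $\varphi(X_0)=\phi$ has probability at most $e^{(1-200\phi)\ell}$. Considering $\phi=0$ and $\phi=1$ shows that the expected weight is at least $e^{((\tau-200)_+-3)\ell}$, where the subscript denotes the positive part. Hence the good paths with $\varphi(X_0)=\phi$ have reweighted probability at most

$$\exp\Big(\ell\,\big\{5-200\phi(1-\phi)+(\tau-200)\phi^2-(\tau-200)_+\big\}\Big)$$

The expression in braces is at most $-4$ in each of three cases:

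- $0.05\le\phi\le0.95$.
- $\phi\ge0.95$ and $\tau\le100$.
- $\phi\le0.05$ and $\tau\ge400$.

Sum over the $\ell+1$ values of $\phi$. For large $\ell$, apart from mass $e^{-3\ell}$, each $s^t$ lies on the strings with $\varphi\le0.1$ or $\varphi\ge0.9$. With the same exception, it lies on the first set when $\tau\le100$ and on the second when $t=T$.

Let $t_*$ be the first $t$ with $s^t(\varphi\ge0.9)\ge1/\ell$. Then $99/\sigma<t_*\le T$, and the first limit follows. By (1), the mean of $f$ under $\mathcal M(s^{t_*})$ is at least $\ell^{-1}e^{(0.81\sigma-2\delta)\ell}$. Strings with $\varphi<0.8$ have fitness less than $e^{0.64\sigma\ell}$, so

$$s^{t_*+1}(\varphi<0.8)\le\ell\,e^{-(0.17\sigma-2\delta)\ell}\to0$$

∎

Thus, however small $\sigma$ is, most bits can be replaced within two generations. In the regime of Theorem 5, selection of the same strength would need on the order of $1/\sigma$ generations or more.

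## 7. Summary and future research

For uniform crossover and initially independent bits, the ratio $\beta/(r+\mu)$ separates two kinds of genetic search. When it is small, the logarithm of the gene pool has a sparse Walsh approximation in every generation, a synthetic GA runs in polynomial time, and bit frequencies obey a speed limit. When it is large, synthetic search is NP-hard in the worst case, and abrupt punctuation can occur.

The constants on the two sides are far apart, and we have not tried to optimize them or the running time. It would be interesting to know whether intractability and abrupt punctuation begin at the same value of the ratio.

Our positive results use the independence of the crossover decisions at different positions. For one-point crossover, Theorem 3 shows that epistasis of order $\mu$ is already enough for hardness, and we leave open what happens below that level. We also leave open the case in which cuts occur independently between adjacent bits, where a sweep would have to record which parent is being copied.

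## Appendix

**Proof of Theorem 4.** The following problem is NP-complete [3]: given sets $S,S_1,\dots,S_n$ and $k\le n$, is $S$ the symmetric difference of at most $k$ of the $S_i$? Take the sets to lie in $\{4,\dots,\ell\}$. We may assume that $\beta_0\le1$ is rational.

Put $J=\beta_0/4$. Choose a positive rational $\theta$ of polynomial length with $\theta\le4^{-n-1}$ and $2^\ell(n+4)\theta^2\le\beta_0/2$. For a large integer $D$, let

$$G=\theta^2\sum_ix_{S_i}+\theta^2(x_1+x_2)(x_S-\theta^{2k+1}),\qquad H=Jx_1x_2+Dx_3+\frac{1-x_3}{2}\,G$$

Then $|G|\le1$ and $\beta\le\beta_0$. By symmetry, $x_1$ and $x_2$ have a common mean $m_t$ under $s^t$.

We first show that the sign of $m_0$ gives the answer. Let $\mathcal E$ average uniformly over $x_4,\dots,x_\ell$, and put $P=\exp(\theta^2\sum_ix_{S_i})$ and $\vartheta=\tanh\theta^2$. Expanding $P=(\cosh\theta^2)^n\prod_i(1+\vartheta x_{S_i})$ shows that $\mathcal EP\ge1$ and

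$$\Lambda:=\frac{\mathcal E[x_SP]}{\mathcal EP}=\frac{\sum_{I:\,S_I=S}\vartheta^{|I|}}{\sum_{I:\,S_I=\emptyset}\vartheta^{|I|}}$$

where $S_I$ is the symmetric difference of the $S_i$ with $i\in I$. The denominator lies in $[1,2^n]$. If the answer is yes, then $\Lambda\ge4^{-n}\theta^{2k}\ge4\theta^{2k+1}$. Otherwise $\Lambda\le2^n\theta^{2k+2}\le\theta^{2k+1}/2$.

Let $Z_\pm$ be the value of $\mathcal Ee^G$ at $x_1=x_2=\pm1$. With $\alpha=2\theta^2$ and $\alpha'=2\theta^{2k+3}$,

$$Z_+-Z_-=2\cosh\alpha\,\cosh\alpha'\;(\Lambda\tanh\alpha-\tanh\alpha')\;\mathcal EP$$

The ratio $\tanh\alpha'/\tanh\alpha$ lies in $[\theta^{2k+1},2\theta^{2k+1}]$. Hence $Z_+-Z_-$ is positive exactly when the answer is yes, and its absolute value is at least $\theta^{2k+3}$. In $m_0$, the contributions of strings with $x_3=1$ or $x_1\ne x_2$ cancel. So $m_0$ has the sign of $Z_+-Z_-$, and $|m_0|\ge\theta^{2k+3}e^{-2D}/22$.

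We next follow the amplification. Each selection multiplies the odds of $x_3=-1$ by at most $e^{3-2D}$, and crossover preserves them. For $t\ge1$, the event $x_3=-1$ therefore has probability $O(e^{-4D})$ under both $s^t$ and $\mathcal M(s^t)$.

On strings with $x_3=1$, fitness is proportional to $1+x_1x_2\tanh J$. Selection among these strings multiplies the common mean of $x_1$ and $x_2$ by

$$\Phi(c)=\frac{1+\tanh J}{1+c\tanh J}\ge1$$

where $c$ is their mean of $x_1x_2$ before selection.

Let $\nu=2r(1-r)$ be the probability that crossover separates two given positions. Under $s^0$ the mean of $x_1$ given $x_3=1$ is zero, so under $\mathcal M(s^0)$ it is $\nu m_0$. We can therefore choose $D$, of polynomial magnitude, so that $m_1$ has the sign of $m_0$ and $|m_1|\ge e^{-3D}$. For $t\ge1$,

$$m_{t+1}=\Phi(c_t)\,m_t+O(e^{-4D}),\qquad c_t\le1-\nu+\nu m_t^2$$

where $c_t$ is the mean of $x_1x_2$ under $\mathcal M(s^t)$ and the implied constant is absolute.

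While $|m_t|\le3/4$, the factor $\Phi(c_t)$ exceeds a constant greater than 1 that depends only on $r$ and $J$. For large $D$, then, $m_t$ keeps its sign and grows geometrically in absolute value whenever $e^{-3D}\le|m_t|\le3/4$. When $|m_t|>3/4$, one step can reduce it by only $O(e^{-4D})$. Hence for a computable $T=O(D)$, we have $m_T\ge1/2$ if the answer is yes and $m_T\le-1/2$ otherwise. ∎
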